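\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\id{\textup{id}}
\def\NP{\textup{NP}}
\def\coNP{\textup{coNP}}
\def\NEXP{\textup{NEXPTIME}}
\def\coNEXP{\textup{coNEXPTIME}}
\def\PSPACE{\textup{PSPACE}}

\title{Sheffer relations and the limits of completeness criteria on finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}

A set of relations on a finite domain is complete when it defines all relations by primitive positive formulas, and a relation that is complete by itself is called Sheffer. We prove that a binary relation is Sheffer if and only if the only $2$-input functions preserving it are the projections. Recognizing such relations is coNP-complete, with the domain as part of the input. For every other finite signature with a non-unary symbol, in particular for a single ternary relation, deciding completeness is coNEXPTIME-complete. Hence, unconditionally, those signatures have no completeness criterion with obstructions verifiable in polynomial time. We also study the relational analog of S\l upecki's criterion, where all unary relations are given for free. There completeness is decidable in polynomial time for one binary relation, and is PSPACE-complete for arbitrary finite sets of relations.

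\bigskip

\textbf{Keywords}: primitive positive formula, relational completeness, Sheffer relation, strongly rigid relation, polymorphism, semiprojection, S\l upecki criterion, product homomorphism problem
\medskip

\textbf{MSC}: 08A02, 08A40, 08A70, 05C20, 68Q17
\end{abstract}

\section*{Introduction}

Completeness criteria are among the classical achievements of many-valued logic. Post described the functionally complete sets on two elements, and Rosenberg on all finite domains. S\l upecki showed that, on three or more elements, a set containing all $1$-input functions is complete exactly when it contains a surjective function that depends on at least two inputs, see \cite{Lau}. By a theorem of Rousseau \cite{Rou}, a single function is complete exactly when it has no proper subalgebras and no non-trivial automorphisms or congruences. This can be checked in time polynomial in the size of its table.

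Relations are composed by primitive positive formulas instead of substitutions. Koshkin \cite{Kos} recently transferred completeness from functions to their graphs, and so obtained ternary {\it Sheffer relations}, which compose all relations by themselves. He pointed out that general completeness criteria for relations are missing, asked whether binary Sheffer relations exist, and suggested that unary relations might play the part that $1$-input functions play in S\l upecki's criterion.

The existence question has an answer under another name. By the Pol-Inv Galois connection \cite{BKKR,Gei}, a relation is Sheffer exactly when only projections preserve it. Rosenberg \cite{Ros73} called such relations {\it strongly rigid}, and constructed binary ones on all domains with at least three elements. The harder question is how to recognize them. The general test that comes from the theory of minimal clones \cite{Ros86} inspects functions with up to $\max(3,k)$ inputs on a $k$-element domain, and even the table of one such function can be exponentially large. Two inputs are known to suffice for some special binary relations. Larose \cite{Lar} proved for posets, and Larose and Tardif \cite{LT} for connected undirected graphs, with at least three elements in both cases, that all idempotent polymorphisms are projections if the $2$-input ones are. In the other direction, Willard \cite{Wil} proved that deciding whether given relations compose {\it one specified} relation is \coNEXP-complete. Ten Cate and Dalmau \cite{CD} showed that this is so even when a single binary relation is given. These lower bounds do not carry over to completeness, since a set that composes the specified relation may fail to compose many others.

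We determine the complexity of completeness for every finite signature. It turns out that a single binary relation is exceptional. Such a relation, with no assumption of symmetry or transitivity, is Sheffer if and only if no $2$-input function other than the projections preserves it (Theorem \ref{Binary}). As soon as one more relation is allowed, even a unary one, or the arity is raised to three, completeness becomes \coNEXP-complete (Theorem \ref{Signatures}). This rules out, with no complexity assumptions, any criterion for ternary Sheffer relations whose obstructions can be verified in polynomial time (Corollary \ref{NoCrit}). We then turn to S\l upecki's setting. There we obtain a polynomial time criterion for one binary relation (Theorem \ref{Slup}), and prove that the general problem is \PSPACE-complete (Theorem \ref{Pspace}). In the following summary the domain is part of the input.

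\begin{center}
\begin{tabular}{l|c|c}
Completeness of & alone & with all unary relations\\ \hline
one binary relation & \coNP-complete & polynomial time\\
a finite set of relations & \coNEXP-complete & \PSPACE-complete
\end{tabular}
\end{center}

As in the work on posets and graphs, the proof of Theorem \ref{Binary} views a polymorphism as a family of self-maps of the domain, and shows that the family cannot move away from the identity map. The difficulty with directed graphs is that the identity can have neighbors even when the relation is Sheffer. We show instead that no {\it infinite} directed walk can leave it, using a rank argument and a trace computation. For the main lower bound, we build a structure whose polymorphisms are all projections unless a given product of digraphs maps homomorphically to a given digraph.

Section \ref{Prelim} fixes the terminology. Section \ref{Walks} proves the lemma on infinite walks, and Section \ref{BinShef} derives the criterion for binary relations from it. Section \ref{Anchors} introduces a device for controlling polymorphisms, which is used in Section \ref{Beyond} to classify the signatures. S\l upecki's setting is treated in Section \ref{Unary}. We close with conclusions and some open problems.

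\section{Preliminaries}\label{Prelim}

The {\bf domain} $\D$ is always finite with $|\D|\geq2$. A set of relations $\Gamma$ {\bf composes} a relation $R$ when $R$ can be defined from $\Gamma$ and equality using conjunctions and existential quantifiers.
\begin{definition}[{\bf Completeness}]
A set of relations on $\D$ is {\bf complete} when it composes all relations on $\D$. A relation $R$ is {\bf Sheffer} when $\{R\}$ is complete.
\end{definition}
\noindent A {\bf signature} is a finite list of arities. In decision problems, the input lists the elements of $\D$ and the tuples of each relation. Hardness refers to polynomial time many-one reductions.

An $m$-input function {\bf preserves} $R$ when, applied entrywise to any $m$ tuples of $R$, it returns a tuple of $R$. It is a {\bf polymorphism} of $\Gamma$ when it preserves all members of $\Gamma$. Projections are called {\bf trivial}. By \cite{BKKR,Gei}, $\Gamma$ composes a non-empty relation exactly when all polymorphisms of $\Gamma$ preserve it. In particular, {\it $\Gamma$ is complete if and only if all its polymorphisms are trivial}.

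A {\bf majority function} satisfies $f(x,y,y)=f(y,x,y)=f(y,y,x)=y$, and a {\bf Maltsev function} satisfies $f(x,y,y)=f(y,y,x)=x$. A function with $m\geq3$ inputs is a {\bf semiprojection} when $f(x)=x_1$ for every tuple $x$ with a repeated entry. Tuples without repeated entries are called {\bf injective}. The next lemma is standard \cite{Ros86}. For $m=3$ it follows by inspecting the three identifications of inputs, and for $m\geq4$ it is \'Swierczkowski's lemma.
\begin{lemma}\label{Least}
Let $f$ be a non-trivial polymorphism of $\Gamma$ with the least possible number $m$ of inputs. If $m\geq3$ then, after permuting its inputs, $f$ is a majority function, a Maltsev function or a semiprojection. In all cases $m\leq\max(3,|\D|)$.
\end{lemma}

We identify a binary relation with a digraph $G$ on $\D$ and write $x\to y$ for its arcs. The sets of out-neighbors and in-neighbors of $x$ are $N^+(x)$ and $N^-(x)$, and $N^+(Y):=\bigcup_{y\in Y}N^+(y)$. A {\bf source} has no in-neighbors, and a {\bf sink} has no out-neighbors. A vertex $b$ {\bf dominates} $a$ when $b\neq a$ and $N^+(a)\subseteq N^+(b)$. Arcs in products and powers of digraphs are defined entrywise. Connectedness refers to walks that may use arcs in either direction. The $1$-input polymorphisms are {\bf endomorphisms}, and $G$ is {\bf rigid} when the identity map $\id$ is its only endomorphism. A rigid digraph has no loops, since a loop gives a constant endomorphism.

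When $G$ has no sinks, let $\D_\infty$ be the set of vertices at which arbitrarily long directed walks end. Every directed walk of length $|\D|$ passes through a cycle, so it ends in $\D_\infty$. The set $\D_\infty$ is closed under polymorphisms and under passing to out-neighbors, and each of its vertices has an in-neighbor in it. Hence, starting in $\D_\infty$, one can follow any prescribed sequence of forward and backward steps without leaving it. If $G$ also has no sources then $\D_\infty=\D$.

\section{Walks from the identity}\label{Walks}

This section contains the main tool for binary relations. Given a digraph $G$ and self-maps $p,q$ of $\D$, write
$$
p\Rightarrow q\quad\text{when}\quad p(x)\to q(y)\ \text{ for all arcs } x\to y.
$$
This is the usual exponential digraph. It has long been used to study polymorphisms, see \cite{LT} for undirected graphs and \cite{GMZ} for digraphs without sources and sinks. We need two immediate properties. First, $p\Rightarrow p$ says that $p$ is an endomorphism. Second, $p\Rightarrow q$ and $p'\Rightarrow q'$ imply $pp'\Rightarrow qq'$, where the product is composition with the right factor applied first.

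\begin{lemma}[{\bf No escape}]\label{Escape}
Let $G$ be rigid. If there is an infinite walk $\id=p_0\Rightarrow p_1\Rightarrow p_2\Rightarrow\cdots$ then $p_1=\id$. The same holds for infinite walks $\cdots\Rightarrow p_2\Rightarrow p_1\Rightarrow p_0=\id$.
\end{lemma}
\begin{proof}
The second claim is the first one for the reversed digraph. Let $M$ be the set of maps that occur in infinite directed walks starting at $\id$. Such walks can be multiplied termwise, and can be delayed by repeating $\id$ at the start. Therefore, $M$ is closed under composition, and there is $n\geq1$ such that each member of $M$ is the $n$-th term of some such walk.

We first show that $M$ consists of permutations. Choose a member of $M$ of least rank (size of the image), and a walk $\id=q_0\Rightarrow q_1\Rightarrow\cdots$ in which it is $q_n$. Put
$$
a:=q_1\cdots q_n,\qquad b:=q_n\cdots q_1,\qquad u:=ab,\qquad v:=a\,q_{n+1}^2\,b.
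$$
Multiplying the arcs $q_i\Rightarrow q_{i+1}$ for $i=0,\dots,n$ and then for $i=n,\dots,0$, we get $u\Rightarrow v$. Choose $j\geq1$ so that $u^j$ and $v^j$ are both idempotent under composition. The maps $a,b,u^j,v^j$ lie in $M$ and have $q_n$ as a factor, so all of them have the least rank. Both $u^j$ and $v^j$ have $a$ as a left factor and $b$ as a right factor. Hence both have the image of $a$ and the kernel of $b$. An idempotent map is determined by its image and kernel, so $u^j=v^j$. Since $u^j\Rightarrow v^j$, this map is an endomorphism, and so it is $\id$. Thus, the least rank is $|\D|$, and $M$ is a group.

Let $A$ be the adjacency matrix of $\Rightarrow$ on $M$. The arcs form a subgroup of $M^2$ that projects onto the first factor, so all rows of $A$ have the same sum $d\geq1$. The directed walks of length $n$ in $M$ also form a group, and taking endpoints is a homomorphism from it to $M^2$. Its image contains $\{\id\}\times M$ and projects onto the first factor, so it is all of $M^2$. The fibers of a surjective homomorphism have equal sizes, so all entries of $A^n$ are equal. Consequently, $A$ has just one non-zero eigenvalue, counted with algebraic multiplicity. That eigenvalue is the row sum $d$, so $\operatorname{tr}A=d$. But the trace counts the endomorphisms in $M$. Hence $d=1$, and $\id$ is its own only out-neighbor in $M$.
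\end{proof}

\section{Binary Sheffer relations}\label{BinShef}

We now prove the criterion for binary relations. Lemma \ref{Escape} needs infinite walks, so we begin by showing that sources and sinks are under control.

\begin{lemma}\label{Shape}
Suppose all $2$-input polymorphisms of $G$ are trivial. Then $G$ is rigid, and the following hold.

\textup{(a)} $G$ does not have both a source and a sink.

\textup{(b)} If $G$ has a source then no vertex dominates another.

\textup{(c)} If $G$ has no sinks then all powers $G^n$ are connected.
\end{lemma}
\begin{proof}
Rigidity follows by adding a dummy input to an endomorphism. Note that changing the first projection on $\D^2$ at a single point gives a non-trivial function. If $s$ is a source and $t$ is a sink then $(s,t)$ is isolated in $G^2$, and any change there gives a polymorphism. If $s$ is a source and $b$ dominates $a$ then changing the value at $(a,s)$ to $b$ gives a polymorphism. This proves (a) and (b).

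For (c), suppose $G^2$ splits into two non-empty parts with no arcs between them. Using the first projection on one part and the second on the other gives a polymorphism. It is trivial, so one of the parts has the form $\{(a,a)\mid a\in Y\}$. Then each vertex of $Y$ has exactly one out-neighbor and at most one in-neighbor, and they lie in $Y$. So the arcs on $Y$ define a permutation of $Y$, which extends by the identity to an endomorphism. It is not $\id$ because there are no loops, a contradiction. Thus, $G^2$ is connected, and so is $G$.

For $n\geq3$ we use induction. From any $n$-tuple, move forward into $\D_\infty^n$. Then move the first $n-1$ entries to a constant tuple, while the last entry follows the same sequence of directions. The result has the form $(a,\dots,a,b)$, and any two such tuples are connected because $G^2$ is.
\end{proof}

\begin{lemma}\label{NoMaj}
If all $2$-input polymorphisms of $G$ are trivial then $G$ has no majority polymorphism.
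\end{lemma}
\begin{proof}
Let $\mu$ be one. By Lemma \ref{Shape}(a), after reversing the arcs if necessary, $G$ has no sinks.

Suppose first that it has no sources either. Barto, Kozik and Niven \cite{BKN} proved that a finite digraph without sources and sinks that has a weak near-unanimity polymorphism, in particular a majority one, retracts onto a disjoint union of directed cycles. Being rigid, $G$ is itself such a union. But then moving each vertex one step forward is a non-trivial endomorphism.

So $G$ has a source, and no vertex dominates another. Call a non-empty $Y\subseteq\D_\infty$ {\it absorbing} if $\mu(a,b,c)\in Y$ whenever $a,b,c\in\D_\infty$ and at least two of the three entries lie in $Y$. For $y\in\D_\infty$, the sets $\{y\}$ and $N^-(y)\cap\D_\infty$ are absorbing, and if $Y$ is absorbing then so is $N^+(Y)$. The last two claims hold because the third entry has both an out-neighbor and an in-neighbor in $\D_\infty$.

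Absorbing sets $Y_1,\dots,Y_r$ that meet pairwise have a common point. Indeed, for $r\geq3$ induction gives points $z_1,z_2,z_3$ such that $z_i$ lies in all the sets except possibly $Y_i$. Then $\mu(z_1,z_2,z_3)$ lies in all of them.

Let $Y$ be absorbing, and let $x\in\D_\infty$ satisfy $N^+(x)\subseteq N^+(Y)$. Then $Y$ and the sets $N^-(y)\cap\D_\infty$ for $y\in N^+(x)$ meet pairwise. Their common point $z\in Y$ satisfies $N^+(x)\subseteq N^+(z)$, so $z=x$. We have shown that
$$
Y=\{x\in\D_\infty\mid N^+(x)\subseteq N^+(Y)\}.
$$
Thus, $Y\mapsto N^+(Y)$ is injective on the finite family of absorbing sets, and hence surjective. In particular, for each $y\in\D_\infty$ there is $x\in\D_\infty$ with $N^+(x)=\{y\}$. Any other in-neighbor of $y$ would dominate $x$, so no arcs enter $\D_\infty$ from outside. But a source lies outside $\D_\infty$ and has a directed walk into it, a contradiction.
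\end{proof}

\begin{theorem}[{\bf Binary Sheffer relations}]\label{Binary}
A binary relation on a finite domain is Sheffer if and only if the only $2$-input functions preserving it are the two projections.
\end{theorem}
\begin{proof}
Necessity is clear. Suppose that all $2$-input polymorphisms of $G$ are trivial but $G$ is not Sheffer. We may again assume that it has no sinks. By Lemmas \ref{Least} and \ref{NoMaj}, it has a non-trivial polymorphism $f$ with $m\geq3$ inputs such that $f(x,y,\dots,y)=x$.

For $w\in\D^{m-1}$ put $f_w(x):=f(x,w)$. Then $w\to w'$ implies $f_w\Rightarrow f_{w'}$. The set $W:=\{w\mid f_w=\id\}$ contains the constant tuples. We claim that it contains every neighbor $w'$ of every $w\in W$.

If $w\to w'$ then this arc continues to an infinite directed walk, and $f_{w'}=\id$ by Lemma \ref{Escape}. If $w'\to w$ and $G$ has no sources then the same argument applies backward. If $w'\to w$ and $G$ has a source then $f_{w'}\Rightarrow\id$ says that $N^+(x)\subseteq N^+(f_{w'}(x))$ for all $x$. So $f_{w'}=\id$ by Lemma \ref{Shape}(b).

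Since $G^{m-1}$ is connected, $W=\D^{m-1}$. Thus, $f$ is the first projection, a contradiction.
\end{proof}

\section{Anchors and tags}\label{Anchors}

To prove that completeness is hard, we must encode a problem without creating any unintended polymorphisms. In this section we do so by attaching the encoding to a large Sheffer digraph.

For $n\geq21$, let $F$ be the digraph on $\{1,\dots,n\}$ that consists of the directed cycle $1,2,\dots,n,1$ and the extra arc $(1,4)$. Let $F[x]$ consist of $x$ and its out-neighbors in $F$. These sets have two or three elements, and none of them contains another.
\begin{definition}[{\bf Anchor}]
The {\bf anchor} $C=C_n$ is the digraph on $\{1,\dots,n\}$ in which $x\to y$ exactly when $y\notin F[x]$.
\end{definition}
\noindent The anchor has no loops, and no vertex of it dominates another. Any two distinct vertices are joined by an arc in at least one direction. There is a directed walk of length two from any vertex to any vertex, including itself.

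\begin{lemma}\label{AnchorShef}
The anchor is Sheffer.
\end{lemma}
\begin{proof}
An endomorphism of $C$ is injective, so it is an automorphism of $C$ and of $F$. In $F$, only $1$ has two out-neighbors and only $4$ has two in-neighbors. So both are fixed, and then so are all vertices along the cycle. Hence $C$ is rigid, and any $2$-input polymorphism $g$ satisfies $g(v,v)=v$.

Call two vertices {\it far} if their distance in the undirected graph underlying $F$ is at least $3$. At most $10$ vertices fail to be far from a given one. Let $x,y$ be far and $v\notin\{x,y\}$. At most one arc of $F$ joins $v$ to $\{x,y\}$, so $(v,v)\to(x,y)$ or $(x,y)\to(v,v)$ in $C^2$. Therefore, $g(x,y)\neq v$. This shows that $g(x,y)\in\{x,y\}$ on far pairs.

If $(x,y)$ and $(y,z)$ are far pairs then $(x,y)\to(y,z)$, so $g(x,y)=y$ implies $g(y,z)=z$. Any far pair $(x,y)$ leads to any far pair $(x',y')$ through $(y,z)$ and $(z,x')$, with $z$ far from both $y$ and $x'$. Hence $g$ agrees with one projection, say the first, on all far pairs.

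Finally, let $x,y$ be arbitrary. For each $x'\in N^+(x)$ there is $y'\in N^+(y)$ far from $x'$, and so $g(x,y)\to g(x',y')=x'$. As no vertex dominates $x$, we get $g(x,y)=x$. Now apply Theorem \ref{Binary}.
\end{proof}

Let $(T,\preceq)$ be a finite poset and $n:=2|T|+21$. Among the odd vertices of $C$ less than $n$, choose a three-element set $J$ and distinct vertices $j_t\notin J$ for $t\in T$. No two of the chosen vertices are adjacent in $F$. The {\bf tag} of $t$ is
$$
X_t:=C\setminus\big(J\cup\{j_s\mid t\preceq s\}\big).
$$
Thus, $X_t\subseteq X_s$ if and only if $t\preceq s$. We say that a digraph $G$ is {\bf anchored along $T$} when the following conditions hold:
\begin{itemize}
\item $C$ is an induced subdigraph of $G$, and $T$ is a set of vertices outside $C$;
\item the arcs entering $C$ from outside are exactly $t\to c$ for $t\in T$, $c\in X_t$;
\item every vertex has a directed walk into $C$.
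\end{itemize}

\begin{lemma}\label{Tags}
Let $G$ be anchored along $T$, and let $g$ be a polymorphism of $G$ that preserves the set $C$. After permuting the inputs of $g$, we have $g(x)=x_1$ whenever $x_1\in C$, and we have $g(x)\in T$ and $x_1\preceq g(x)$ whenever $x_1\in T$.
\end{lemma}
\begin{proof}
By Lemma \ref{AnchorShef}, we may assume that $g$ is the first projection on tuples over $C$. For $x_1\in C$ we use induction on the largest directed distance from an entry of $x$ to $C$. If it is positive, choose for $i\geq2$ an out-neighbor $y_i$ of $x_i$ that lies in $C$ or is closer to $C$. For every $y_1\in C\setminus F[x_1]$ we then have $g(x)\to g(y)=y_1$. So $g(x)$ has arcs to all but at most three vertices of $C$. A vertex outside $C$ misses at least four. Hence $g(x)\in C$ and $F[g(x)]\subseteq F[x_1]$, which gives $g(x)=x_1$.

Now let $x_1\in T$, and choose any out-neighbors $y_i$ of $x_i$ for $i\geq2$. By the first part, $g(x)\to y_1$ for every $y_1\in X_{x_1}$. No $c\in C$ has this property, because $F[c]$ contains two vertices adjacent in $F$ and so meets every tag. Therefore, $g(x)\in T$ and $X_{x_1}\subseteq X_{g(x)}$.
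\end{proof}

The first application parallels the \coNP-completeness of recognizing cores, proved by Hell and Ne\v set\v ril \cite{HN}.
\begin{corollary}\label{coNP}
Deciding whether a binary relation is Sheffer is \coNP-complete.
\end{corollary}
\begin{proof}
Membership follows from Theorem \ref{Binary}. For hardness, let $Y$ be a loopless undirected graph to be tested for $3$-colorability. We may assume that $Y$ is connected and contains a triangle. Let $K$ be a separate triangle, and put $T:=Y\cup K$, with $y\prec b$ for $y\in Y$, $b\in K$ as the only strict comparisons. Let $G$ consist of $C$, the edges of $Y$ and $K$ taken in both directions, and the arcs from each $t\in T$ to its tag. A $3$-coloring, viewed as a map from $Y$ to $K$, extends by the identity to a non-trivial endomorphism of $G$.

Suppose that $Y$ is not $3$-colorable, and let $g$ be a $2$-input polymorphism. The endomorphism $x\mapsto g(x,x)$ maps $C$ injectively into a strong component, which must be $C$ since $|C|>|T|$. Every pair over $C$ is reached by a directed walk from a constant pair over $C$, and no arcs leave $C$. So $g$ preserves $C$. By Lemma \ref{Tags}, we may assume that $g(x,w)=x$ for $x\in C\cup K$, and $g(y,w)\in\{y\}\cup K$ for $y\in Y$.

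The product $Y\times G$ is connected, since $G$ is connected and any two vertices of $Y$ are joined by walks of all large lengths. There are no arcs between $Y$ and $K$, so $g$ maps this product wholly into $K$ or wholly into $Y$. In the first case $y\mapsto g(y,y)$ would be a $3$-coloring. So $g$ is the first projection, and $G$ is Sheffer by Theorem \ref{Binary}.
\end{proof}

\section{Beyond one binary relation}\label{Beyond}

We will now see that a single additional unary relation makes completeness as hard as Lemma \ref{Least} allows. The reduction is from the {\bf product homomorphism problem}: given finite digraphs $A_1,\dots,A_m,B$, decide whether there is a homomorphism from $A_1\times\dots\times A_m$ to $B$. It is \NEXP-complete by \cite[Theorem 1(3)]{CD}, which builds on \cite{Wil}. We may assume that $m\geq2$ and that the vertex sets are non-empty and disjoint.

As in \cite{CD}, we start from the disjoint union $T:=A_1\cup\dots\cup A_m\cup B$. Let $E$ be the union of the arc relations, and let
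$$
Q:=A_1^2\cup\dots\cup A_m^2\cup B^2\cup(A_1\times B)\cup(B\times A_2),
$$
where the products are those of vertex sets. Order $T$ by letting $a\prec b$ for $a\in A_1$, $b\in B$, with no other strict comparisons. Call a function $\varphi$ on $T$ {\bf expanding} when $x_1\preceq\varphi(x)$ for all $x$.

\begin{lemma}\label{Product}
There is a homomorphism from $A_1\times\dots\times A_m$ to $B$ if and only if $\{E,Q\}$ has an expanding polymorphism other than a first projection.
\end{lemma}
\begin{proof}
Write $\Pi$ for the product. Given a homomorphism $h$, define $\varphi$ on $T^m$ by $\varphi(x):=h(x)$ for $x\in\Pi$ and $\varphi(x):=x_1$ otherwise. It is expanding and is not the first projection. If $x,y$ are related by $E$ entrywise then both or neither lie in $\Pi$, so $\varphi$ preserves $E$.

Let $x,y$ be related by $Q$ entrywise. If $x\in\Pi$ then $y_1\in A_1\cup B$ and $y_i\in A_i$ for $i\geq2$, so both $\varphi(x)$ and $\varphi(y)$ lie in $B$. If only $y$ lies in $\Pi$ then $x_1\in A_1$, so $(\varphi(x),\varphi(y))\in A_1\times B$. If neither does then this pair is $(x_1,y_1)$. Thus, $\varphi$ preserves $Q$.

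Conversely, let $\varphi$ be an expanding polymorphism with $r$ inputs, and let $\varphi(x)\neq x_1$. Then $x_1\in A_1$ and $\varphi(x)\in B$. Define $i(j)$ by $x_j\in A_{i(j)}$ when $x_j\notin B$, and put $i(j):=2$ when $x_j\in B$. For $a\in\Pi$ let
$$
h(a):=\varphi(a_{i(1)},\dots,a_{i(r)}).
$$
Since $(x_j,a_{i(j)})\in Q$ for all $j$, we have $(\varphi(x),h(a))\in Q$, so $h(a)\in B\cup A_2$. Since $\varphi$ is expanding and $i(1)=1$, we also have $h(a)\in B\cup A_1$. Hence $h$ takes values in $B$. It is a homomorphism because $\varphi$ preserves $E$.
\end{proof}

Next we encode $E$, $Q$ and the order in one digraph $G$ and one unary relation $U$. Replacing tuples by paths is a familiar way to pass to digraphs, see \cite{BDJN}. Here we also have to determine the values of a polymorphism on tuples whose entries lie at different positions along the paths. Put
$$
R_1:=R_4:=\{(a,a)\mid a\in T\},\qquad R_2:=E,\qquad R_3:=Q.
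$$
For every $(a,b)\in T^2$ take a directed path
$$
[a,b]_0\to[a,b]_1\to[a,b]_2\to[a,b]_3\to[a,b]_4\to[a,b]_5.
$$
The first vertex $[a,b]_0=:a^\circ$ depends only on $a$, the last vertex $[a,b]_5$ is $b\in T$ itself, and all other vertices are distinct. Let $V_j$ be the set of vertices with subscript $j$, so that $V_5=T$. The digraph $G$ consists of these paths, the anchor $C$, the arcs from each $t\in T$ to its tag, and all arcs from $C$ to $V_0$. It is anchored along $T$ and has no sources or sinks. Finally, let
$$
U:=C\cup V_0\cup V_5\cup\{[a,b]_j\mid 1\leq j\leq4,\ (a,b)\in R_j\}.
$$
Both $G$ and $U$ can be constructed in polynomial time.

\begin{lemma}\label{Encode}
The set $\{G,U\}$ is complete if and only if there is no homomorphism from $A_1\times\dots\times A_m$ to $B$.
\end{lemma}
\begin{proof}
For tuples $a,b$ over $T$, we read $a^\circ$ and $[a,b]_j$ entrywise.

Suppose that a homomorphism exists, and take $\varphi$ from Lemma \ref{Product}. Call a tuple {\it aligned} when all its entries lie in the same $V_j$. Define
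$$
\Phi([a,b]_j):=[\varphi(a),\varphi(b)]_j
$$
on aligned tuples, and $\Phi(x):=x_1$ on all others. This function is non-trivial, and it preserves $U$ because $\varphi$ preserves each $R_j$. Let $x\to y$. If both or neither of $x,y$ are aligned then $\Phi(x)\to\Phi(y)$ by definition. If only $x$ is aligned then $x$ is over $T$ and $y$ is over $C$, and $y_1\in X_{x_1}\subseteq X_{\varphi(x)}$. If only $y$ is aligned then $x$ is over $C$ and $y$ is over $V_0$, and all arcs from $C$ to $V_0$ are present. So $\Phi$ is a polymorphism, and $\{G,U\}$ is incomplete.

Now suppose that there is no homomorphism, and let $g$ be a polymorphism of $\{G,U\}$. It preserves $C$, since $C$ is the set of vertices on directed cycles of length two. Permute its inputs as in Lemma \ref{Tags}. It remains to prove that $g(x)=x_1$ when $x_1\in V_j$.

First, $x_1\in V_j$ implies $g(x)\in V_j$. Indeed, moving $x$ forward $5-j$ steps gives a tuple with first entry in $T$. So $g(x)$ starts a directed walk of length $5-j$ that ends in $T$, and only vertices of $V_j$ do so.

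Fix $x$ with $x_1\in V_j$. Reorder the inputs other than the first so that $x=(u,w)$, where $u\in V_j^r$ and the tuple $w$, possibly empty, has no entry in $V_j$. We keep this splitting of the inputs. Call a walk $w^0\to\dots\to w^5$ of tuples of the same length as $w$ {\it admissible} when, for each $i$, the tuple $w^i$ has no entry in $V_i$. If this condition holds for one $i$ then it holds for all, because an entry that is in $V_i$ at time $i$ is in $V_l$ at every time $l=0,\dots,5$.

For an admissible walk, define $r$-input functions $\alpha,\beta$ on $T$ by
$$
g(a^\circ,w^0)=\alpha(a)^\circ,\qquad g(b,w^5)=\beta(b).
$$
Note that $\alpha$ depends only on $w^0$, that $\beta$ depends only on $w^5$, and that $\beta$ is expanding by Lemma \ref{Tags}. There is only one directed walk of length five from $\alpha(a)^\circ$ to $\beta(b)$, so
\begin{equation}\label{PathEq}
g([a,b]_i,w^i)=[\alpha(a),\beta(b)]_i\qquad(0\leq i\leq5).
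\end{equation}
Suppose that $1\leq i\leq4$ and $w^i$ is over $U$. Since $g$ preserves $U$, it follows that $(\alpha(a),\beta(b))\in R_i$ whenever $a,b$ are related by $R_i$ entrywise. In particular,
\begin{equation}\label{Equal}
\alpha=\beta\quad\text{if $w^1$ or $w^4$ is over $U$.}
\end{equation}
If the walk lies within $C$ then $\alpha=\beta$ is an expanding polymorphism of $\{E,Q\}$, so it is the first projection by Lemma \ref{Product}. Every tuple over $C$ both starts and ends such a walk. Hence $\alpha$ is the first projection whenever $w^0$ is over $C$, and $\beta$ is the first projection whenever $w^5$ is over $C$.

Take any $w^0$ with no entry in $V_0$, and continue it forward so that entries stay in $C$ once they are there. Then $w^4$ is over $V_5\cup C\subseteq U$, and $w^5$ is over $C$. By \eqref{Equal}, the function $\alpha$ of $w^0$ is the first projection. Symmetrically, any $w^5$ with no entry in $V_5$ can be continued backward so that $w^1$ is over $V_0\cup C\subseteq U$ and $w^0$ is over $C$. So its function $\beta$ is the first projection as well.

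Finally, extend $w$ in both directions to a walk with $w^j=w$. It is admissible, and \eqref{PathEq} gives $g(x)=x_1$.
\end{proof}

\begin{theorem}[{\bf Classification of signatures}]\label{Signatures}
Fix a signature with at least one arity greater than $1$. Deciding whether relations of this signature on a given finite domain form a complete set is \coNP-complete if the signature consists of one binary symbol, and is \coNEXP-complete otherwise. It is also \coNEXP-complete when the signature is part of the input.
\end{theorem}
\begin{proof}
The first case is Corollary \ref{coNP}. In general, by Lemma \ref{Least}, incompleteness is witnessed by a function with $m\leq\max(3,|\D|)$ inputs. Its table has $|\D|^m$ entries, and preservation of $R$ involves $|R|^m$ checks. So incompleteness is in \NEXP.

Lemma \ref{Encode} proves hardness for one binary and one unary symbol. If the signature has a symbol of arity $r\geq3$, interpret it by $\{x\in\D^r\mid x_1\to x_2,\ x_3\in U\}$. Otherwise it has a binary symbol and another symbol of arity $r\leq2$, and we interpret them by $G$ and $U\times\D^{r-1}$. Interpret all remaining symbols by universal relations. In each case the resulting set has the same polymorphisms as $\{G,U\}$.
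\end{proof}
\noindent The excluded signatures are trivial. Unary relations alone are never complete, since they are preserved by $\max$ for any linear order on $\D$.

\begin{corollary}[{\bf No efficient criterion}]\label{NoCrit}
Neither the ternary Sheffer relations nor the ternary non-Sheffer relations form a language in \NP. For every $m$ there is a ternary relation on a finite domain that is not Sheffer, although all its polymorphisms with at most $m$ inputs are trivial. The same holds for completeness of pairs that consist of a binary and a unary relation.
\end{corollary}
\begin{proof}
If incompleteness were in \NP\ then $\NEXP=\NP$, contrary to the nondeterministic time hierarchy theorem \cite{AB}. If completeness were in \NP\ then $\NEXP\subseteq\coNP\subseteq\textup{EXPTIME}$. Then \NEXP\ would equal EXPTIME and be closed under complement, and again $\NEXP=\NP$. A uniform bound on the number of inputs of a witnessing polymorphism would put incompleteness in \NP.
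\end{proof}

\section{Unary relations for free}\label{Unary}

This section takes up the analogy with S\l upecki's criterion suggested in \cite{Kos}. Call $\Gamma$ {\bf unary-complete} when it becomes complete after all unary relations are added. The functions that preserve all unary relations are the {\bf conservative} ones, which always return one of their inputs. So $\Gamma$ is unary-complete exactly when all its conservative polymorphisms are trivial.

For $m\geq2$ and a set $Z$ of injective $m$-tuples, define
$$
f_Z(x):=\begin{cases}x_2,& x\in Z,\\ x_1,& x\notin Z.\end{cases}
$$
Every conservative $2$-input function has this form. For $m\geq3$ and $Z\neq\emptyset$, it is a non-trivial semiprojection. The next lemma shows that no other semiprojections need to be considered; compare the study of conservative minimal clones in \cite{JQ}.

\begin{lemma}\label{Switch}
If $\Gamma$ is preserved by a non-trivial conservative semiprojection with $m$ inputs then it is preserved by $f_Z$ for some non-empty set $Z$ of injective $m$-tuples.
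\end{lemma}
\begin{proof}
Let $f$ be the semiprojection. After permuting its inputs other than the first, the set $Z:=\{x\mid f(x)=x_2\neq x_1\}$ is non-empty. It consists of injective tuples. We have $f_Z(x)=f(x_1,f(x),x_3,\dots,x_m)$, because for $x\notin Z$ the second argument on the right repeats one of the others.
\end{proof}

For a digraph $G$, define {\bf moves} $x\rightsquigarrow y$ between $m$-tuples as follows. There is a forward move when $x\to y$ and $x_2\not\to y_1$, and a backward move when $y\to x$ and $y_1\not\to x_2$. By checking the arcs of $G^m$ with exactly one end in $Z$, we see that
\begin{equation}\label{Closed}
f_Z\text{ preserves }G\quad\Longleftrightarrow\quad Z\text{ is closed under moves.}
\end{equation}
For $m=2$, moves take injective pairs to injective pairs. They define the {\bf pair digraph} of $G$, familiar from the work of Hell and Rafiey on list homomorphisms \cite{HR}. By \eqref{Closed}, it is strongly connected exactly when all conservative $2$-input polymorphisms are trivial. So Theorem \ref{Binary} takes the following form, reminiscent of S\l upecki's.

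\begin{corollary}\label{PairCrit}
A binary relation on a finite domain is Sheffer if and only if it composes all unary relations and its pair digraph is strongly connected.
\end{corollary}
\noindent For undirected graphs with at least three vertices, the first condition suffices by \cite{LT}. In general it does not, as the relation $\{(0,1)\}$ on $\{0,1\}$ shows.

\begin{example}
Let $G$ consist of the cycle $0\to1\to2\to0$ and the arc $0\to2$. The only solution of $(x\to y)\land(y\to z)\land(x\to z)$ is $(0,1,2)$, so $G$ composes the singletons. The two-element sets are $N^+(0)$, $N^-(2)$ and $N^+(N^+(0))$. The pair digraph contains the cycles
\begin{gather*}
(0,1)\rightsquigarrow(1,2)\rightsquigarrow(2,0)\rightsquigarrow(0,1),\qquad
(1,0)\rightsquigarrow(0,2)\rightsquigarrow(2,1)\rightsquigarrow(1,0),\\
(2,0)\rightsquigarrow(0,2)\rightsquigarrow(2,0).
\end{gather*}
So $G$ is Sheffer. Since $0$ dominates $1$, the map $p$ that sends $1$ to $0$ and fixes the other vertices satisfies $p\Rightarrow\id$. Thus, the walks in Lemma \ref{Escape} cannot be replaced by single arcs.
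\end{example}

When unary relations are supplied rather than composed, the test becomes efficient.
\begin{theorem}[{\bf S\l upecki criterion for a binary relation}]\label{Slup}
A binary relation on a finite domain is unary-complete if and only if all its conservative $3$-input polymorphisms are trivial. This can be decided in polynomial time.
\end{theorem}
\begin{proof}
Necessity is clear. Suppose that the condition holds but $G$ is not unary-complete. By Lemmas \ref{Least} and \ref{Switch}, there is a non-empty set $Z$ of injective $m$-tuples that is closed under moves, with $4\leq m\leq|\D|$. By \eqref{Closed}, there is no such set of triples. In particular, every injective triple has a move.

An injective triple that contains a source and a sink would have no moves. So, after reversing the arcs if necessary, $G$ has no sinks. We claim that $Z$ meets $\D_\infty^m$. This is clear if $G$ has no sources. Let $s$ be a source. If $b$ dominated $a$ then an injective triple that starts with $a,b$ and contains $s$ would have no moves. So no vertex dominates another, and every injective $m$-tuple has a forward move. Making $|\D|$ forward moves within $Z$ proves the claim.

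It follows that
$$
\{(x_1,x_2,x_3)\mid x\in Z,\ x_4,\dots,x_m\in\D_\infty\}
$$
is a non-empty set of injective triples. It is closed under moves, because the entries $x_4,\dots,x_m$ can accompany any move within $\D_\infty$. This is a contradiction.

For the algorithm we go through the cases of Lemma \ref{Least}. Conservative $1$-input functions are trivial, and $2$-input ones are tested on the pair digraph. By Lemma \ref{Switch} and \eqref{Closed}, a non-trivial conservative $3$-input semiprojection preserves $G$ exactly when there is an injective triple from which moves reach only injective triples. Finally, the existence of a conservative majority polymorphism \cite{BCHKW} and of a conservative Maltsev polymorphism \cite{Car} can each be decided in polynomial time.
\end{proof}

For several relations the number of inputs can no longer be reduced in this way, but the problem is still one of reachability.
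\begin{theorem}\label{Pspace}
Deciding whether a finite set of relations on a given finite domain is unary-complete is \PSPACE-complete. It is \PSPACE-hard already for sets of six binary relations.
\end{theorem}
\begin{proof}
{\it Upper bound.} Functions with at most three inputs can be searched in polynomial space. By Lemmas \ref{Least} and \ref{Switch}, it remains to decide, for $4\leq m\leq|\D|$, whether some $m$-input $f_Z$ with $Z\neq\emptyset$ preserves $\Gamma$.

Consider an $r$-ary $R\in\Gamma$ and an $r\times m$ matrix whose columns lie in $R$. For $S\subseteq\{1,\dots,r\}$, let $c_S$ be the column that agrees with the second column on $S$ and with the first one elsewhere. Put
$$
\mathcal F:=\{S\mid c_S\in R\},\qquad
\mathcal L:=\{S\mid I\cup(S\cap I')\in\mathcal F\text{ for all }I\subseteq I'\text{ in }\mathcal F\}.
$$
Both families contain $\emptyset$ and the full set, and $\mathcal L\subseteq\mathcal F$. Let $S_Z$ be the set of indices of the rows that belong to $Z$, so that $f_Z$ sends the matrix to $c_{S_Z}$.

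We claim that $f_Z$ preserves $R$ if and only if $S_Z\in\mathcal L$ for every such matrix. Sufficiency follows from $\mathcal L\subseteq\mathcal F$. For necessity, take $I\subseteq I'$ in $\mathcal F$ and replace the first two columns by $c_I$ and $c_{I'}$. The rows indexed by $I'\setminus I$ are unchanged, and in every other row the first two entries are equal. So $f_Z$ sends the new matrix to $c_{I\cup(S_Z\cap I')}$, which must lie in $R$.

The family $\mathcal L$ is closed under intersections and unions. Indeed, let $S,S'\in\mathcal L$ and $I\subseteq I'$ in $\mathcal F$. Then $H:=I\cup(S'\cap I')$ lies in $\mathcal F$, and $I\subseteq H\subseteq I'$. So $\mathcal F$ contains both
$$
I\cup(S\cap H)=I\cup(S\cap S'\cap I')\quad\text{and}\quad
H\cup(S\cap I')=I\cup\big((S\cup S')\cap I'\big).
$$
Write $i\sqsubseteq j$ when every member of $\mathcal L$ that contains $i$ also contains $j$. By the closure properties, $\mathcal L$ consists of exactly the sets that are upward closed under $\sqsubseteq$.

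Now draw an arc from $x\in\D^m$ to $y\in\D^m$ when they are the rows $i$ and $j$ of such a matrix, for some $R\in\Gamma$, with $i\sqsubseteq j$. By the claim, $f_Z$ preserves $\Gamma$ if and only if no arc leaves $Z$. So a suitable $Z$ exists if and only if there is an injective tuple from which only injective tuples are reachable. Arcs can be recognized in polynomial space by running through matrices and subsets. Reachability is then decidable in polynomial space by Savitch's theorem \cite{AB}.

\smallskip
{\it Lower bound.} Deciding whether deterministic finite automata $\mathcal A_1,\dots,\mathcal A_n$ accept a common word is \PSPACE-complete \cite{Koz}. After coding the letters, we may assume that the alphabet has two of them. We may also assume that $n\geq2$ and that the state sets are disjoint. Let $\Sigma$ be the union of the state sets, fix $q^*\in\Sigma$, and put $\D:=\Sigma\cup\{0,1\}$ with new elements $0,1$. Consider three maps $\tau$ on $\Sigma$: the actions of the two letters, and the reset, which sends each state to the initial state of its automaton. The six relations are
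\begin{align*}
P&:=\{(x,y)\mid y\neq1,\ x\neq y\},\\
P'&:=\{(x,y)\mid y\neq1,\text{ and }x\in\Sigma\text{ or }y=0\},\\
R_\tau&:=\{(0,0),(0,1),(1,1)\}\cup\{(q,\tau(q))\mid q\in\Sigma\},\\
R_*&:=\{(0,0),(1,q^*)\}\cup\{(q,0)\mid q\text{ is accepting}\}.
\end{align*}

Suppose that there is no common word. Let $Z$ consist of the tuples $(0,1,u)$, where $u$ is a reachable state of the product automaton. The function $f_Z$ differs from the first projection only by returning $1$ instead of $0$ on $Z$. Let $x,y$ be related entrywise by one of the six relations. For $P$, $P'$ and $R_*$, the tuple $y$ has no entry $1$, so $y\notin Z$. If $x\in Z$ then $(1,y_1)$ lies in the relation in the cases of $P$ and $P'$. In the case of $R_*$ we cannot have $x\in Z$, since all states in $x$ are accepting. For $R_\tau$, if $x\in Z$ then $y\in Z$ or $y_1=1$, and the values are $(1,1)$. If only $y$ lies in $Z$ then the values are $(0,1)$. Thus, $f_Z$ is a non-trivial conservative polymorphism.

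Suppose that there is a common word, and let $g$ be a conservative polymorphism. On $\D\setminus\{1\}$ it preserves $\neq$, because it preserves $P$. A function on at least three elements that preserves $\neq$ and satisfies $g(x,\dots,x)=x$ is a projection \cite{GL}. So we may assume that $g(y)=y_1$ whenever $y$ has no entry $1$.

Let $g(x)\neq x_1$. Then $g(x)=1$, since otherwise we could choose $y$ related to $x$ by $P$ with $y_1=g(x)$, and get $(y_1,y_1)\in P$. Also $x_1=0$, since for $x_1\in\Sigma$ the tuple $y=(q^*,0,\dots,0)$ would give $(1,q^*)\in P'$. Now apply to the states in $x$ the reset and then the letters of the common word, leaving the entries $0,1$ unchanged. The relations $R_\tau$ keep the value of $g$ equal to $1$. In the resulting tuple the first entry is $0$ and all states are accepting. Replacing $1$ by $q^*$ and all other entries by $0$, we get $(1,0)\in R_*$, a contradiction. So $g$ is trivial.

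Thus, the six relations are unary-complete if and only if the automata accept a common word.
\end{proof}

\section{Conclusions and open problems}\label{Conc}

Passing to graphs turns Sheffer functions into Sheffer relations, but the efficient recognition of Sheffer functions does not extend to arbitrary ternary relations. Among signatures with a non-unary symbol, a single binary relation is the only one for which incompleteness always has a witness verifiable in polynomial time, and the witness can be taken to be a $2$-input function. Adding all unary relations lowers the complexity to polynomial time for one binary relation, and to polynomial space in general. A general polynomial time analog of S\l upecki's criterion would imply $\textup{P}=\PSPACE$.

Several questions remain. The theorems of \cite{Lar,LT} concern idempotent polymorphisms and do not assume rigidity, whereas Lemma \ref{Escape} depends on it. We do not know whether two inputs suffice for the idempotent polymorphisms of an arbitrary digraph on at least three vertices. This is the completeness problem for a binary relation together with all singletons, and it lies between the settings of Theorems \ref{Binary} and \ref{Slup}.

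We also do not know whether the condition on the pair digraph in Corollary \ref{PairCrit} can be dropped for digraphs without sources and sinks. If it can then such a relation composes all relations as soon as it composes the unary ones. Finally, Theorems \ref{Slup} and \ref{Pspace} do not classify unary-completeness for all signatures, and the case of a single ternary relation is the natural one to settle next.

\begin{thebibliography}{99}

\bibitem{AB} S. Arora, B. Barak, {\it Computational Complexity: A Modern Approach}, Cambridge University Press, 2009.

\bibitem{BKN} L. Barto, M. Kozik, T. Niven, The CSP dichotomy holds for digraphs with no sources and no sinks, {\it SIAM J. Comput.} 38 (2009) 1782--1802.

\bibitem{BCHKW} C. Bessiere, C. Carbonnel, E. Hebrard, G. Katsirelos, T. Walsh, Detecting and exploiting subproblem tractability, {\it Proc. IJCAI}, 2013.

\bibitem{BKKR} V. Bodnarchuk, L. Kaluzhnin, V. Kotov, B. Romov, Galois theory for Post algebras I, II, {\it Cybernetics} 5 (1969) 243--252, 531--539.

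\bibitem{BDJN} J. Bul\'in, D. Deli\'c, M. Jackson, T. Niven, A finer reduction of constraint problems to digraphs, {\it Log. Methods Comput. Sci.} 11 (2015), no. 4.

\bibitem{Car} C. Carbonnel, The meta-problem for conservative Mal'tsev constraints, {\it Proc. AAAI}, 2016.

\bibitem{CD} B. ten Cate, V. Dalmau, A note on the product homomorphism problem and CQ-definability, arXiv:1212.3534. See also: The product homomorphism problem and applications, {\it Proc. ICDT}, 2015.

\bibitem{Gei} D. Geiger, Closed systems of functions and predicates, {\it Pacific J. Math.} 27 (1968) 95--100.

\bibitem{GL} D. Greenwell, L. Lov\'asz, Applications of product colouring, {\it Acta Math. Acad. Sci. Hungar.} 25 (1974) 335--340.

\bibitem{GMZ} G. Gyenizse, M. Mar\'oti, L. Z\'adori, The structure of polynomial operations associated with smooth digraphs, {\it Algebra Universalis} 72 (2014) 381--391.

\bibitem{HN} P. Hell, J. Ne\v set\v ril, The core of a graph, {\it Discrete Math.} 109 (1992) 117--126.

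\bibitem{HR} P. Hell, A. Rafiey, The dichotomy of list homomorphisms for digraphs, {\it Proc. SODA}, 2011.

\bibitem{JQ} J. Je\v zek, R. Quackenbush, Minimal clones of conservative functions, {\it Internat. J. Algebra Comput.} 5 (1995) 615--630.

\bibitem{Kos} S. Koshkin, Functional completeness and primitive positive decomposition of relations on finite domains, arXiv:2606.19492.

\bibitem{Koz} D. Kozen, Lower bounds for natural proof systems, {\it Proc. FOCS}, 1977, 254--266.

\bibitem{Lar} B. Larose, Finite projective ordered sets, {\it Order} 8 (1991) 33--40.

\bibitem{LT} B. Larose, C. Tardif, Strongly rigid graphs and projectivity, {\it Mult.-Valued Log.} 7 (2001) 339--361.

\bibitem{Lau} D. Lau, {\it Function Algebras on Finite Sets}, Springer, 2006.

\bibitem{Ros73} I. Rosenberg, Strongly rigid relations, {\it Rocky Mountain J. Math.} 3 (1973) 631--639.

\bibitem{Ros86} I. Rosenberg, Minimal clones I: the five types, in {\it Lectures in Universal Algebra (Szeged, 1983)}, North-Holland, 1986, 405--427.

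\bibitem{Rou} G. Rousseau, Completeness in finite algebras with a single operation, {\it Proc. Amer. Math. Soc.} 18 (1967) 1009--1013.

\bibitem{Wil} R. Willard, Testing expressibility is hard, {\it Proc. CP 2010}, Lecture Notes in Comput. Sci. 6308, Springer, 2010, 9--23.

\end{thebibliography}

\end{document}
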